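# OPTIMAL CHECKABLE CONDITIONS FOR LOGIT FIXED POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Norm conditions specify how much entropy regularization makes logit responses converge. Different norms give different answers, and the known conditions can demand far more regularization than the best norm would. We ask how much of this excess is unavoidable when the condition must be checkable in polynomial time. For affine systems with at most $n$ actions per population, we give a semidefinite condition that loses a factor $O(n/\sqrt{\log n})$, whatever the number of populations. It is never more conservative than the projected spectral norm condition or its Dobrushin-type alternative. An explicit symmetric system shows that the analysis is tight. If $\mathrm P\ne\mathrm{NP}$, every polynomial-time test loses $\Omega(n/\log n)$. If the Unique Games Conjecture also holds, every such test loses $\Omega(n/\sqrt{\log n})$, so the new condition is optimal up to a constant. Both matching lower bounds use a noise operator with imaginary correlation.

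## 1 INTRODUCTION

Agents that learn side by side change one another's rewards. Entropy regularization damps this feedback by replacing a best response with a softmax, or logit, response. It also moves the outcome away from what the agents would otherwise choose. One therefore wants the lowest temperature at which convergence can be guaranteed.

Anonymous (2026) compares two such guarantees for affine payoffs. One bounds the spectral norm of the payoff matrix projected onto the simplex tangent space. The other bounds a Dobrushin-type matrix of influences between populations. Neither implies the other. The constant in the first is sharp, but the choice of norm can still be wasteful. Splitting every action into identical copies multiplies the spectral norm by the number of copies, although the aggregate dynamics stay the same.

Ideally, each system would be analyzed in the norm that suits it best. A condition is useful, however, only if it can be checked. We ask: *How close can an efficiently checkable condition come to the best possible norm?*

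The key observation is that, within a population, softmax converts a range of payoffs into a change in total variation. After allowing signs and averages, it can produce every such change, up to a constant factor. These two polyhedral norms therefore govern all contraction arguments. We approximate both by ellipsoids, chosen separately for each population by a semidefinite program.

With at most $n$ actions per population, the resulting temperature is within a factor $O(n/\sqrt{\log n})$ of the one given by the best norm (Theorem 1). This order is attained (Theorem 2). Under the Unique Games Conjecture, improving it by any method is NP-hard (Theorem 3). The last statement also covers tests that certify only uniqueness of the fixed point.

Table 1: Worst-case ratio between the temperature required by a condition and the temperature required by the best norm, for $m$ populations and at most $n$ actions.

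| Condition | Worst-case ratio | Reference |
|---|---|---|
| Projected spectral norm | unbounded | Section 4.1 |
| The same, with the best weight for each population | $\Omega(n)$ | Section 4.2 |
| Dobrushin-type block condition | $\Omega(n\sqrt m)$ | Section 4.2 |
| Ellipsoidal condition (new) | $\Theta(n/\sqrt{\log n})$ | Theorems 1, 2 |
| Any polynomial-time test* | $\Omega(n/\sqrt{\log n})$ | Theorem 3 |

*Assuming the Unique Games Conjecture and $\mathrm P\neq\mathrm{NP}$. The last two rows take the worst case over $m$.

## 2 RELATED WORK

**Contraction of logit responses.** Gao & Pavel (2017) use Lipschitz properties of softmax in learning dynamics, and Nair (2026) gives the sharp $\ell_p$ constant. The projected spectral condition appears in Anonymous (2026) and Wang (2026). These works prove sufficient conditions in prescribed norms. We compare against all norms at once.

**Choosing a norm.** The best common norm bound for a family of matrices is its joint spectral radius (Rota & Strang, 1960). In general, an ellipsoidal norm approximates it within the square root of the dimension (Blondel et al., 2005), which here grows with the number of populations. Using Grothendieck's inequality to pass to a weighted Hilbert norm goes back to Johnson & Jones (1978), and our upper bound follows that principle. Wang et al. (2022) apply the inequality to Lipschitz constants of two-layer networks with scalar activations. Our subject is the optimal dependence on the number of actions.

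**Bilinear optimization with many labels.** Our analysis passes through bilinear forms on products of $\ell_1^n$ balls. For nonnegative coefficients this is constraint satisfaction with $n$ labels, where the factor $\Theta(n/\log n)$ is achievable (Kindler et al., 2016) and Unique-Games-hard to improve (Khot et al., 2007). For signed coefficients, $O(n)$ comparisons arise in the study of Bell inequalities (Junge & Palazuelos, 2011). Palazuelos (2014) obtains an upper bound of order $n/\sqrt{\log n}$ for a different parameter, the dimension of a maximally entangled state. We are not aware of earlier matching bounds for signed forms in terms of the number of labels.

**Sources of the techniques.** Lemma 2 combines rounding to the largest Gaussian coordinate with the truncation proof of Grothendieck's inequality (see Diestel et al., 1995). Our example uses the coset construction of Khot & Vishnoi (2015), and our reduction follows Khot et al. (2007). In both we replace real noise by imaginary noise and apply the inequality of Beckner (1975). A related oscillatory kernel was proposed by König for the scalar Grothendieck constant (see Braverman et al., 2013).

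## 3 THEORY

Theorem 1 states the condition and its guarantee. Theorems 2 and 3 give the matching lower bounds. Logarithms are natural.

### 3.1 AN ELLIPSOIDAL CONDITION FOR GLOBAL CONVERGENCE

Population $a\in\{1,\dots,m\}$ has $n_a$ actions, where $2\le n_a\le n$, and inverse temperature $\beta_a>0$. On the product of simplices $\mathcal X$, the logit response with payoff matrix $W$ and bias $b$ is

$$F_b^a(x)=\sigma\Big(\beta_a\Big(b^a+\sum_c W^{ac}x^c\Big)\Big),$$

where $\sigma$ is softmax. The system is a polymatrix game if $W^{aa}=0$ for all $a$.

Let $\mathcal T_a$ be the zero-sum vectors in $\mathbb R^{n_a}$, let $\Pi_a$ be the orthogonal projection onto it, and let $\mathcal T=\bigoplus_a\mathcal T_a$. The matrix $A$ has blocks $A^{ac}=\beta_a\Pi_aW^{ac}\Pi_c$. Write $\Sigma(p)$ for the block-diagonal matrix with blocks $\mathrm{Diag}(p^a)-p^a(p^a)^\top$. Then $DF_b(x)h=\Sigma(F_b(x))Ah$ for $h\in\mathcal T$.

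The two conditions of Anonymous (2026) are $q_{\rm prod}<1$ and $\rho(C)<1$, where $\rho$ is the spectral radius and

$$q_{\rm prod}=\tfrac12\|A\|_2,\qquad C_{ac}=\tfrac12\|A^{ac}\|_{1\to1}.$$

**The best norm.** Neither condition depends on the bias. The best contraction factor with this property is

$$q_\star=\inf_\phi\,\sup_b\,\mathrm{Lip}_\phi(F_b)=\inf_\phi\,\max_{p\in\mathcal X}\|\Sigma(p)A\|_{\phi\to\phi},\tag{1}$$

where $\phi$ ranges over all norms on $\mathcal T$. The expressions agree because the Lipschitz constant is the supremum of the Jacobian norm, and a suitable bias makes $F_b(x)$ equal to any interior $p$. Multiplying all temperatures by $L$ divides $q_\star$ by $L$.

A *stability test* is an algorithm that takes rational $(W,\beta)$ and accepts only if $F_b$ has a unique fixed point for every $b$. It has *loss at most $L$* if it accepts whenever $q_\star<1/L$.

**The condition.** Let $\mathcal D_a=\{e_i-e_j:1\le i<j\le n_a\}$. Define $q_{\rm ell}$ as the infimum of those $q>0$ for which there are weights $w_a>0$ and positive definite operators $P_a,R_a$ on $\mathcal T_a$ with

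$$d^\top P_ad\le4w_a,\qquad w_a\,dd^\top\preceq4R_a\qquad(d\in\mathcal D_a),\tag{2}$$

$$A^\top RA\preceq q^2P.\tag{3}$$

Here $P$ and $R$ are block diagonal. For fixed $q$, this is a semidefinite program of polynomial size. Write $\|h\|_P^2=h^\top Ph$.

**Theorem 1.** *If (2)–(3) hold with $q<1$, then every $F_b$ is a $q$-contraction in $\|\cdot\|_P$. Its fixed point is unique, Picard iteration converges at rate $q^k$, and $\dot x=F_b(x)-x$ converges at rate $e^{-(1-q)t}$. There is an absolute constant $C_0$ such that every system satisfies*

$$q_\star\le q_{\rm ell}\le\min\Big\{q_{\rm prod},\ \rho(C),\ \frac{C_0\,n}{\sqrt{\log n}}\,q_\star\Big\}.\tag{4}$$

*The condition yields a polynomial-time stability test with loss at most $2C_0n/\sqrt{\log n}$.*

*Proof of convergence.* The unit $\ell_1$ ball of $\mathcal T_a$ is the convex hull of the vectors $\pm d/2$, $d\in\mathcal D_a$. Its dual norm is $[u]=(\max_iu_i-\min_iu_i)/2$. Thus (2) says that

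$$\|h^a\|_{P_a}^2\le w_a\|h^a\|_1^2,\qquad w_a[u^a]^2\le\|u^a\|_{R_a}^2.$$

The quantity $\|\Sigma(p^a)u^a\|_1$ is the mean absolute deviation of $u^a$ under $p^a$, so it is at most $[u^a]$. With $u=Ah$,

$$\|\Sigma(p)Ah\|_P^2\le\sum_aw_a[u^a]^2\le\|Ah\|_R^2\le q^2\|h\|_P^2.$$

This holds for any feasible $q$ and gives $q_\star\le q_{\rm ell}$. For $q<1$, Banach's theorem gives the fixed point $x^\star$ and the Picard rate. The ODE preserves $\mathcal X$, and along it $\frac{d}{dt}\|x-x^\star\|_P^2\le-2(1-q)\|x-x^\star\|_P^2$. □

Appendix A.1 proves the comparisons with $q_{\rm prod}$ and $\rho(C)$ and the running time. We turn to the last bound in (4).

### 3.2 COMPARISON WITH EVERY NORM

Call a matrix $U$ *admissible* if it has at most $n$ rows and $UU^\top\preceq\mathrm{Diag}(p)$ for some probability vector $p$. The comparison uses three lemmas, proved in Appendix A.2. The first turns failure of the semidefinite program into an eigenvalue.

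**Lemma 1.** *If $0<q<q_{\rm ell}$, there are admissible $U_a,V_a$, with $n_a$ rows and a common number of columns, such that $q$ is an eigenvalue of the $m\times m$ matrix $M_{ac}=\operatorname{tr}(U_a^\top A^{ac}V_c)$.*

The second replaces these matrices by vectors. It is the only step that depends on $n$. Let $\mu_N=\mathbb E\max_{s\le N}|z_s|$ for independent standard Gaussians $z_s$, and recall that $\mu_N=\Theta(\sqrt{\log N})$ for $N\ge2$.

**Lemma 2.** *For finite admissible families $U_a,V_c$ with a common number of columns, there are random vectors $f_a,g_c$ with $\|f_a\|_1,\|g_c\|_1\le1$ and*

$$U_aV_c^\top=\frac{32n}{\mu_{2n}}\,\mathbb E[f_ag_c^\top]\qquad\text{for all }a,c.$$

The third shows that an arbitrary norm in (1) controls all such vectors simultaneously.

**Lemma 3.** *If $\bar q>q_\star$, there is a norm on $\mathbb R^m$ in which every matrix $(f_a^\top A^{ac}g_c)_{a,c}$ with $\|f_a\|_1,\|g_c\|_1\le1$ has operator norm at most $40\bar q$.*

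*Proof of the last bound in (4).* Let $0<q<q_{\rm ell}$ and $\bar q>q_\star$. By Lemma 2, the matrix $M$ of Lemma 1 is $32n/\mu_{2n}$ times an average of matrices covered by Lemma 3. An eigenvalue is bounded by any operator norm, so $q\le1280\,n\bar q/\mu_{2n}$. Let $q\uparrow q_{\rm ell}$ and $\bar q\downarrow q_\star$. □

### 3.3 SHARPNESS UNDER SYMMETRIC INTERACTIONS

We use the following form of the inequality of Beckner (1975). Let $0<\varepsilon\le1$, $\gamma=1+\varepsilon^2$, and $1/\gamma+1/\gamma'=1$. Let $\xi$ have independent uniform sign coordinates, or independent standard Gaussian coordinates. Then every multilinear polynomial $Q$ satisfies

$$\|Q(\mathrm i\varepsilon\xi)\|_{L_{\gamma'}}\le\|Q(\xi)\|_{L_\gamma}.\tag{5}$$

Real noise between the same two spaces allows only correlation $\varepsilon^2$. This difference is the source of the square root in $\sqrt{\log n}$.

Let $n\ge2$ be a power of two. The rows of the Sylvester Hadamard matrix form a subgroup of $\{\pm1\}^n$ under coordinatewise multiplication. Take one population for each coset, with the $n$ elements of that coset as its actions. Set $\beta_a=1$ and

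$$W_{\xi\zeta}=2^{-n}\operatorname{Im}\prod_{j=1}^n(1+\mathrm i\varepsilon\,\xi_j\zeta_j),\qquad\varepsilon=\frac1{2\sqrt{\log n}}.\tag{6}$$

**Theorem 2.** *The symmetric system (6) has $q_\star\le2/n$ and $q_{\rm ell}=q_{\rm prod}=1/(4\sqrt{\log n})$. Hence the order $n/\sqrt{\log n}$ in (4) cannot be improved.*

*Proof.* View $h\in\mathcal T$ as a function on the cube, with multilinear extension $Q$. Then $u=Wh$ is the function $\operatorname{Im}Q(\mathrm i\varepsilon\xi)$. Use the norm $\phi(h)=(m^{-1}\sum_a\|h^a\|_1^\gamma)^{1/\gamma}$. Since $\|\Sigma(p^a)u^a\|_1\le\|u^a\|_\infty$ and $\gamma\le\gamma'$, inequality (5) gives

$$\phi(\Sigma(p)u)\le\Big(\frac1m\sum_a\|u^a\|_\infty^{\gamma'}\Big)^{1/\gamma'}\le n^{1/\gamma'}\|u\|_{L_{\gamma'}}\le n^{1/\gamma'}\|h\|_{L_\gamma}\le n^{1/\gamma'-1/\gamma}\phi(h).$$

The last exponent is at most $-1+2\varepsilon^2$. Thus $q_\star\le\sqrt e/n<2/n$.

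For the lower bound, let $\chi_j(\xi)=\xi_j$. On each coset, $\chi_1$ is constant and $\chi_2,\dots,\chi_n$ form an orthogonal basis of $\mathcal T_a$, each with squared length $n$. Also $A\chi_j=\varepsilon\chi_j$ for $j\ge2$. Testing (3) on these vectors and summing gives

$$\varepsilon^2\operatorname{tr}R\le q^2\operatorname{tr}P.$$

By (2), $d^\top P_ad\le4w_a\le4d^\top R_ad$. Summing over $d$ and using $\sum_ddd^\top=nI$ on $\mathcal T_a$ gives $\operatorname{tr}P\le4\operatorname{tr}R$. Hence $q_{\rm ell}\ge\varepsilon/2$. Finally, the eigenvalues of $W$ are $\operatorname{Im}(\mathrm i\varepsilon)^j$ for $0\le j\le n$, so $q_{\rm ell}\le q_{\rm prod}\le\varepsilon/2$. □

### 3.4 LIMITS OF POLYNOMIAL-TIME TESTS

Theorem 2 concerns one condition. The next result applies to every efficient test.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold for every sufficiently large fixed $n$, already for polymatrix games with at most $n$ actions per player and $\beta_a=1$.*

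*(a) Under the Unique Games Conjecture, it is NP-hard to distinguish games that have several fixed points for some bias from games with $q_\star<\sqrt{\log n}/(c_0n)$. In that case no polynomial-time stability test has loss at most $c_0n/\sqrt{\log n}$, unless $\mathrm P=\mathrm{NP}$.*

*(b) Without the conjecture, no polynomial-time stability test has loss at most $c_0n/\log n$, unless $\mathrm P=\mathrm{NP}$.*

The proof encodes bilinear optimization in a feedback loop. For a finite array $G=(G_{ij})$ of rational $k\times k$ matrices, put

$$\omega(G)=\max\Big\{\sum_{i,j}f_i^\top G_{ij}g_j:\ \|f_i\|_1,\|g_j\|_1\le1\Big\}.$$

**Lemma 4.** *From $G$ one can construct, in polynomial time, a polymatrix game with $3k$ actions per player, unit temperatures, and $q_\star=\omega(G)/4$. If $q_\star>1$, this game has several fixed points for some bias.*

For these games, $q_\star$ therefore locates an actual loss of uniqueness. Appendix A.3 proves the lemma. Appendix A.4 shows that $\omega$ is hard to approximate and completes the proof of Theorem 3.

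## 4 EXAMPLES

Two closed-form examples supply the first three rows of Table 1. All temperatures equal one.

### 4.1 ONE-WAY INFLUENCE

Take two binary populations with $A=\left(\begin{smallmatrix}0&t\\0&0\end{smallmatrix}\right)$ in orthonormal tangent coordinates. Then $q_{\rm prod}=|t|/2$ is arbitrarily large. Since $\rho(C)=0$, inequality (4) gives $q_{\rm ell}=q_\star=0$.

### 4.2 DUPLICATED ACTIONS

We duplicate actions in the Hadamard example of Anonymous (2026). Let $n$ be even, let $s\in\{\pm1\}^n$ have sum zero, and let $H$ be an $m\times m$ Sylvester Hadamard matrix. Set $W^{ac}=m^{-1/2}H_{ac}ss^\top$. Then $q_{\rm prod}=n/2$ and $\rho(C)=n\sqrt m/2$. Weighting the populations cannot reduce the spectral norm, because $\rho(A)=\|A\|_2$.

The ellipsoidal condition is exact here. Take $w_a=1$ and $P_a=R_a^{-1}=(1-\delta)ss^\top+\delta I$. Then (2) holds, and (3) holds with $q=1/(1-\delta)$. At the uniform profile, $\Sigma(p)A$ has spectral radius one. Letting $\delta\downarrow0$ gives $q_{\rm ell}=q_\star=1$.

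## 5 CONCLUSION

One semidefinite condition contains both the projected spectral condition and its Dobrushin-type alternative. Its worst-case loss against the best norm is $\Theta(n/\sqrt{\log n})$, uniformly in the number of populations. Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, no efficient stability test has a smaller order of loss.

**Limitations and future work.** The constants are large and have not been optimized. The benchmark $q_\star$ concerns affine payoffs and one norm for all biases. Arguments that use a known bias or monotonicity can do better on particular games. The Dobrushin comparison concerns the stated matrix $C$, and sharper influence matrices are not covered. The games in Theorem 3 are not symmetric, so the optimal loss on potential games remains open.

## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been machine-checked, and no numerical experiments were run.

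## A PROOFS OF THE MAIN RESULTS

### A.1 EARLIER CONDITIONS AND COMPUTATION

**The spectral condition.** The choice $w_a=1/2$, $P=I$, $R=I/4$ satisfies (2)–(3) for every $q\ge q_{\rm prod}$.

**The Dobrushin-type condition.** Let $q>\rho(C)$. The vectors $v=(qI-C)^{-1}\mathbf 1$ and $u=(qI-C^\top)^{-1}\mathbf 1$ are positive, with $Cv<qv$ and $C^\top u<qu$. Omitting terms with $C_{ac}=0$, set

$$w_a=\frac{u_a}{v_a},\qquad R_a=\frac{w_a}2I,\qquad P_c=\delta I+\frac1{2qv_c}\sum_a\frac{u_a}{C_{ac}}(A^{ac})^\top A^{ac}.$$

Cauchy–Schwarz gives

$$\|(Ah)^a\|_2^2\le qv_a\sum_c\frac{\|A^{ac}h^c\|_2^2}{C_{ac}v_c},$$

which implies (3). Since $A^{ac}d$ has sum zero, $\|A^{ac}d\|_2^2\le\frac12\|A^{ac}d\|_1^2\le8C_{ac}^2$. Therefore

$$d^\top P_cd\le2\delta+\frac{4(C^\top u)_c}{qv_c}\le4w_c$$

for small $\delta>0$. The other half of (2) follows from $dd^\top\preceq2I$. Thus $q_{\rm ell}\le\rho(C)$. □

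**Running time.** It suffices to accept whenever $q_{\rm ell}<1/2$ and only if $q_{\rm ell}<1$.

Draw an arc $c\to a$ when $A^{ac}\ne0$. Then $q_{\rm ell}$ is the maximum of its values on the strongly connected components. Indeed, a solution of (2)–(3) restricts to each component. Conversely, solutions on the components can be multiplied by widely separated scalars, making the blocks between components arbitrarily small as maps from $\|\cdot\|_P$ to $\|\cdot\|_R$.

Consider one component and a solution with $q=1/2$ and $\min_aw_a=1$. For $d\in\mathcal D_a$ and $d'\in\mathcal D_c$, the constraints give $w_a(d^\top A^{ac}d')^2\le4w_c$. Following paths bounds every weight by $2^{\rm poly}$, with the polynomial in the input length. Put

$$P_a'=\tfrac12(P_a+w_aI),\qquad R_a'=2(R_a^{-1}+I/w_a)^{-1}.$$

The second inequality in (2) is equivalent to $d^\top R_a^{-1}d\le4/w_a$. Hence

$$d^\top P'_ad\le3w_a,\qquad w_add^\top\preceq3R_a'\preceq6w_aI,\qquad A^\top R'A\preceq P'-\tfrac12I.$$

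Averaging over $d$ gives $R'_a\succeq I/(2n)$.

Now consider the convex system consisting of (2), $w_a\ge1/2$, and $A^\top RA\preceq P-I/4$. We have exhibited a solution of norm $2^{\rm poly}$ with slack at least $1/(2n)$. The feasible set therefore contains a ball of radius $2^{-\rm poly}$ around it, and the ellipsoid method finds a feasible point in polynomial time (Grötschel et al., 1988). Every feasible point certifies $q_{\rm ell}<1$. The test accepts if it finds one for each component. □

### A.2 COMPARISON WITH EVERY NORM

*Proof of Lemma 1.* Consider the homogeneous strict inequalities

$$q^2P-A^\top RA\succ0,\qquad4R_a-w_add^\top\succ0,\qquad4w_a-d^\top P_ad>0,\qquad w_a>0.$$

A solution would have $P,R\succ0$, so none exists. Separation gives multipliers $Z\succeq0$, $Y_{ad}\succeq0$, $\lambda_{ad}\ge0$, and $\nu_a\ge0$, not all zero, with

$$q^2Z^{aa}=\sum_d\lambda_{ad}dd^\top,\qquad(AZA^\top)^{aa}=4\sum_dY_{ad},\qquad\sum_dd^\top Y_{ad}d=4\sum_d\lambda_{ad}+\nu_a.\tag{7}$$

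If $Z=0$, these equations force all multipliers to vanish. Hence the vector $r$ defined by $r_a=\frac2q(\sum_d\lambda_{ad})^{1/2}$ is nonzero.

For $d=e_i-e_j$, we have $dd^\top/4\preceq(e_ie_i^\top+e_je_j^\top)/2$. So $U$ is admissible whenever $UU^\top$ is dominated by a convex combination of the matrices $dd^\top/4$. Factor $Z=SS^\top$. By the first equation in (7), the block rows of $S$ have the form $r_aV_a$ with $V_a$ admissible.

Fix $a$ and put

$$T=\sum_cA^{ac}V_cr_c,\qquad t=\Big(\sum_dd^\top Y_{ad}d\Big)^{1/2}\ge qr_a.$$

If $t=0$, take $U_a=0$. Otherwise, concatenate matrices horizontally to form

$$K=\big[\,2Y_{ad}^{1/2}\,\big]_d,\qquad L=\frac1{2t}\big[\,dd^\top Y_{ad}^{1/2}\,\big]_d.$$

Then $LL^\top$ is a convex combination of the matrices $dd^\top/4$, and $\operatorname{tr}(L^\top K)=t$. By (7), $KK^\top=TT^\top$, so $K=TO$ for some $O$ with $\|O\|_2\le1$. The matrix $U_a=(qr_a/t)LO^\top$ is admissible and satisfies $\operatorname{tr}(U_a^\top T)=qr_a$. Thus $Mr=qr$. □

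*Proof of Lemma 2.* Put $N=2n$. We first treat families $O_a,O'_c$ of matrices with $N$ orthonormal rows each. Fix the index sets. Let $\mathcal C$ be the convex hull of the arrays $(f_ag_c^\top)_{a,c}$, with $f_a,g_c$ in the unit ball of $\ell_1^N$. It is compact and symmetric, with nonempty interior. Let $\Omega$ be the least constant such that every array $(O_aO_c'^\top)_{a,c}$ belongs to $\Omega\mathcal C$. This constant is finite because the entries are bounded by one. The rows may lie in any Hilbert space.

Let $z$ be a standard Gaussian vector. Define $X_a=\pm e_s$, where $s$ indexes the coordinate of $O_az$ of largest absolute value and the sign is that of this coordinate. Put $Y_c=O'_cz$. Sign and permutation symmetry give

$$\mathbb E[X_aX_a^\top]=\frac IN,\qquad\mathbb E[X_a(O_az)^\top]=\frac{\mu_N}NI.$$

The component of $z$ orthogonal to the rows of $O_a$ is independent of $X_a$. Consequently,

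$$\mathbb E[X_aY_c^\top]=\frac{\mu_N}N\,O_aO_c'^\top.\tag{8}$$

Split $Y_c=Y_c^0+Y_c^1$, where $Y_c^0=Y_c\mathbf 1\{\|Y_c\|_2^2\le16N\}$. Since $\|Y_c^0\|_1\le4N$, its contribution to (8) belongs to $4N\mathcal C$.

By symmetry, $\mathbb E[Y_c^1(Y_c^1)^\top]=\delta^2I/N$, where $\delta^2=\mathbb E[S\mathbf 1\{S>16N\}]$ and $S\sim\chi_N^2$. On the event $S>16N$ we have $(S-N)^2\ge225NS/16$. Since $\operatorname{Var}S=2N$,

$$\delta\le\sqrt{32/225}<\tfrac12\sqrt{2/\pi}\le\tfrac12\mu_N.$$

The coordinates of $\sqrt NX_a$ are orthonormal in $L_2$, as are those of $\sqrt NY_c^1/\delta$. By the definition of $\Omega$, the contribution of $Y^1$ to (8) belongs to $(\delta/N)\Omega\mathcal C$. We obtain $\mu_N\Omega/N\le4N+\delta\Omega/N$, and therefore

$$\Omega\le8N^2/\mu_N.\tag{9}$$

Now let $UU^\top\preceq\mathrm{Diag}(p)$. Choose positive integers $k_s\ge np_s$ with sum $N$. Let $L$ have $k_s$ columns equal to $e_s$ for each $s$, so that $LL^\top=K:=\mathrm{Diag}(k_s)$ and $\|L\|_{1\to1}=1$. Then

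$$U=n^{-1/2}LO,\qquad O=\sqrt n\,L^\top K^{-1}U,\qquad OO^\top\preceq L^\top K^{-1}L\preceq I.$$

Apply this factorization to every $U_a$ and $V_c$, obtaining $O_a$ and $O'_c$. Replace them by

$$\big[\,O_a,\ (I-O_aO_a^\top)^{1/2},\ 0\,\big],\qquad\big[\,O_c',\ 0,\ (I-O_c'O_c'^\top)^{1/2}\,\big].$$

These have orthonormal rows and the same cross products. Apply (9) and multiply the resulting vectors by their matrices $L$. The total factor is $8N^2/(n\mu_N)=32n/\mu_{2n}$. □

*Proof of Lemma 3.* We first show that, within one population,

$$v\in\mathcal T_a,\quad\|v\|_1\le[u]\quad\Longrightarrow\quad v\in5\operatorname{conv}\{\pm\tfrac14dd^\top u:d\in\mathcal D_a\}.\tag{10}$$

It suffices to take $[u]>0$ and $v=[u](e_i-e_j)/2$. Fix a maximizer and a minimizer of $u$. Choose $i',j'$ among these two indices with $|u_i-u_{i'}|\ge[u]$ and $|u_j-u_{j'}|\ge[u]$. Write

$$e_i-e_j=(e_i-e_{i'})+(e_{i'}-e_{j'})+(e_{j'}-e_j).$$

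For each nonzero term $d$, we have $[u]d/2=(2[u]/d^\top u)\cdot\frac14dd^\top u$. The three coefficients have absolute values at most $2$, $1$, and $2$. This proves (10).

Choose a norm $\phi$ in (1) with factor at most $\bar q$. For $t\in\mathbb R^m$, define

$$\psi(t)=\max\big\{\phi\big((t_av^a)_a\big):v\in\mathcal T,\ \|v^a\|_1\le1\text{ for all }a\big\}.$$

This is a norm, and it is nondecreasing in each $|t_a|$.

Let $u=Ah$. By (10), every $v\in\mathcal T$ with $\|v^a\|_1\le[u^a]$ for all $a$ is five times a convex combination of vectors $(\pm\frac14d_ad_a^\top u^a)_a$. Each of these equals $\Sigma(p)u-\Sigma(p')u$ for suitable $p,p'$, because a block uniform on two actions has covariance $dd^\top/4$ and a point mass has covariance zero. Hence

$$\psi\big(([u^a])_a\big)\le10\bar q\,\phi(h).$$

Take $h=(t_c\Pi_cg_c)_c$. Since $\|\Pi_c\|_{1\to1}\le2$, we have $\phi(h)\le2\psi(t)$ and

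$$\Big|\sum_cf_a^\top A^{ac}g_c\,t_c\Big|=|(\Pi_af_a)^\top u^a|\le2[u^a].$$

Combining the three bounds gives the factor $40\bar q$. □

### A.3 FROM BILINEAR FORMS TO GAMES

*Proof of Lemma 4.* Introduce a player $(z,i,j)$ for each row index $i$, column index $j$, and team $z\in\{0,1\}$. Its actions are the pairs $(s,\kappa)$ with $1\le s\le k$ and $\kappa\in\{-1,0,1\}$. Define a linear map $Y:h\mapsto y$ by

$$(y_j^z)_s=\sum_ih^{(z,i,j)}_{(s,0)}.$$

Define a linear map $E$ that gives action $(s,\kappa)$ of player $(z,i,j)$ the payoff $\kappa\,(u_i^z)_s$, where $u_i^z=\sum_lG_{il}y_l^{1-z}$. Set $W=EY$. Payoffs depend only on the other team, so this is a polymatrix game. Write $\omega=\omega(G)$.

**Upper bound.** Put $\|y\|=\max_{z,j}\|y_j^z\|_1$. Then $\sum_i\|u_i^z\|_\infty\le\omega\|y\|$. Suppose player $(z,i,j)$ puts total mass $\theta$ on the actions $(s,0)$. Its mean payoff $\bar u$ satisfies $|\bar u|\le(1-\theta)\|u_i^z\|_\infty$. The $(s,0)$ coordinate of its block of $\Sigma(p)Ey$ is $-p_{(s,0)}\bar u$. The absolute values of these coordinates sum to at most $\theta(1-\theta)\|u_i^z\|_\infty$. Therefore

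$$\|Y\Sigma(p)Ey\|\le\tfrac14\omega\|y\|.$$

In the norm $\phi(h)=\|Yh\|+\delta\|h\|_2$, every Jacobian $\Sigma(p)EY$ has norm at most $\omega/4+O(\delta)$. Thus $q_\star\le\omega/4$.

**Lower bound.** The maximum defining $\omega$ is attained at signed basis vectors $f_i=\alpha_ie_{s_i}$ and $g_j=\alpha'_je_{t_j}$. Let player $(z,i,j)$ be uniform on $(s_i,-\alpha_i\alpha'_j)$ and $(t_j,0)$. At this profile,

$$Y\Sigma(p)E\,(y^0,y^1)=(Ky^1,Ky^0),\qquad Kv=\tfrac14(f^\top Gv)\,g.$$

The matrix $K$ has rank at most one and trace $\omega/4$. Hence the only possible nonzero eigenvalues of $\Sigma(p)W$ are $\pm\omega/4$, each occurring once when $\omega>0$. Its range lies in $\mathcal T$, so the same holds on $\mathcal T$. This gives $q_\star\ge\omega/4$.

**Multiplicity.** If $\omega>4$, then $\det(I-\Sigma(p)W)=1-\omega^2/16<0$ on $\mathcal T$. The sign persists after moving $p$ slightly into the interior. The bias $b=\log p-Wp$ then makes $p$ a fixed point of index $-1$. Since $F_b$ maps $\mathcal X$ into its relative interior, $x-F_b(x)$ has Brouwer degree $+1$. There must be another fixed point. □

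### A.4 HARDNESS

**Cited statements.** A Unique Games instance is a distribution on edges $(v,w)$ of a bipartite graph, with a permutation $\pi_{vw}$ of $\{1,\dots,\ell\}$ for each edge. A labeling $\Lambda$ satisfies the edge if $\pi_{vw}(\Lambda(w))=\Lambda(v)$. The value is the largest probability of a satisfied edge. The conjecture of Khot (2002) states that, for each $\eta>0$, there is an $\ell$ for which distinguishing value at least $1-\eta$ from value at most $\eta$ is NP-hard.

Give $\mathbb Z_k^\ell$ the uniform measure, and fix a real orthonormal basis of functions on $\mathbb Z_k$ that contains the constant one. Expand $f:\mathbb Z_k^\ell\to\mathbb R$ in the product basis. Let $f_S$ collect the terms whose nonconstant factors have coordinate set $S$, and put

$$\mathrm{Inf}^{\le D}_t(f)=\sum_{S\ni t,\ |S|\le D}\|f_S\|_{L_2}^2.$$

Let $f^{\mathcal G}$ be the multilinear polynomial obtained by replacing the nonconstant basis functions of all coordinates by independent standard Gaussians. We use the invariance principle of Mossel et al. (2010) in this form. Given $k$, $D$, $\delta>0$, and $\Psi\in C^3(\mathbb R)$ with bounded third derivative, there is $\tau>0$, independent of $\ell$, such that

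$$|\mathbb E\Psi(f)-\mathbb E\Psi(f^{\mathcal G})|\le\delta$$

whenever $f$ has degree at most $D$, variance at most one, and all influences at most $\tau$.

**A form with imaginary noise.** For $k\ge2$, let $\varepsilon=1/\lceil\sqrt{\log k}\,\rceil$ and define

$$\mathcal B(f,g)=\operatorname{Im}\sum_S(\mathrm i\varepsilon/4)^{|S|}\,\mathbb E[f_Sg_S].$$

This bilinear form has rational coefficients and satisfies $|\mathcal B(f,g)|\le\|f\|_{L_2}\|g\|_{L_2}$.

**Lemma 5.** *There are $D$ and $\tau>0$, depending only on $k$, with the following property. Suppose $|f|,|g|\le1$ and $\mathbb E|f|,\mathbb E|g|\le1/k$. If every $\mathrm{Inf}_t^{\le D}$ of both functions is at most $\tau$, then $|\mathcal B(f,g)|\le270/k^2$.*

*Proof.* Put $\gamma=1+\varepsilon^2$, choose $D$ with $2^{-D}\le1/k$, and let $\tilde f=\sum_{|S|\le D}2^{-|S|}f_S$. The untruncated sum is a Markov average of $f$, so its $L_\gamma$ norm is at most $\|f\|_{L_\gamma}\le k^{-1/\gamma}$. Truncation changes it by at most $1/k$ in $L_2$. Hence $\|\tilde f\|_{L_\gamma}\le2k^{-1/\gamma}$.

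Apply invariance to $\tilde f$ with $\delta=1/k$ and $\Psi(t)=(t^2+k^{-2})^{\gamma/2}$. Since $|t|^\gamma\le\Psi(t)\le|t|^\gamma+1/k$,

$$\mathbb E|\tilde f^{\mathcal G}|^\gamma\le(2^\gamma+2)/k\le6/k.$$

The same holds for $g$. Orthogonality, Hölder's inequality, and the Gaussian case of (5) give

$$\Big|\sum_{|S|\le D}(\mathrm i\varepsilon/4)^{|S|}\mathbb E[f_Sg_S]\Big|=\big|\mathbb E\big[\tilde f^{\mathcal G}(\xi)\,\tilde g^{\mathcal G}(\mathrm i\varepsilon\xi)\big]\big|\le36k^{-2/\gamma}\le\frac{36e^2}{k^2}.$$

The remaining terms contribute at most $4^{-D}\le k^{-2}$. □

*Proof of Theorem 3(a).* Set $k=\lfloor n/3\rfloor$. Take a Unique Games instance with $\eta<\min\{1/4,\ \tau^2/(8k^2D)\}$.

Index the block rows and columns of $G$ by pairs consisting of a right vertex $w$ and a coset of $\{(s,\dots,s):s\in\mathbb Z_k\}$ in $\mathbb Z_k^\ell$. The $k$ coordinates of a block are the elements of its coset. A feasible point for $\omega$ is then a pair of families $f_w,g_w:\mathbb Z_k^\ell\to\mathbb R$ whose absolute values sum to at most one on each coset. In particular, $|f_w|\le1$ and $\mathbb E|f_w|\le1/k$. The averages

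$$\bar f_v(\xi)=\mathbb E_{w\mid v}\,f_w(\xi\circ\pi_{vw})$$

obey the same bounds, as do $g_w$ and $\bar g_v$. Let $G$ be the coefficient array of the bilinear form $\mathbb E_v\mathcal B(\bar f_v,\bar g_v)$. Since $k$ and $\ell$ are fixed, it is computable in polynomial time.

**Value at least $1-\eta$.** Let $\varphi_t(\xi)=\mathbf 1\{\xi_t=0\}$, which is nonzero at exactly one point of each coset. Direct calculation gives

$$\mathcal B(\varphi_t,\varphi_{t'})=\frac{\varepsilon(k-1)}{4k^2}\,\mathbf 1\{t=t'\}.$$

Take $f_w=g_w=\varphi_{\Lambda(w)}$ for an optimal labeling. Two conditionally independent edges at $v$ are both satisfied with probability at least $1-2\eta$. Thus $\omega(G)\ge\varepsilon/(16k)$.

**Value at most $\eta$.** Suppose $\omega(G)>271/k^2$, and take maximizing families. By Lemma 5 and $|\mathcal B|\le1$, one of $\bar f_v,\bar g_v$ has a low-degree influence above $\tau$ with probability at least $1/k^2$. By symmetry, assume this holds for $\bar f_v$ with probability at least $1/(2k^2)$. Label each such $v$ by an influential coordinate $t$.

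Influences are convex in the function and here are at most one. So, with conditional probability at least $\tau/2$ over $w$,

$$\mathrm{Inf}^{\le D}_{\pi_{vw}^{-1}(t)}(f_w)\ge\tau/2.$$

The low-degree influences of $f_w$ sum to at most $D$, so at most $2D/\tau$ coordinates reach this level. Label $w$ by a uniformly random one, and label all remaining vertices arbitrarily. The expected value of this labeling is at least $\tau^2/(8k^2D)>\eta$, a contradiction. Hence $\omega(G)\le271/k^2$.

Apply Lemma 4 to $(80k/\varepsilon)G$. In the first case $q_\star\ge5/4$, and some bias gives several fixed points. In the second case $q_\star\le5420/(\varepsilon k)=O(\sqrt{\log n}/n)$. □

*Proof of Theorem 3(b).* We use the general Banach-space reduction of Briët et al. (2017). Let $0<\theta<1$ and $\delta>0$. Suppose that for every $\ell$ there is a linear map $J$ from $\mathbb R^\ell$ to a finite-dimensional normed space $X_\ell$ such that:

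- $\|Jv\|\le\|v\|_2$ for all $v$, and $\|Je_t\|=1$ for all $t$;
- $\|Jv\|\le\theta\|v\|_2$ whenever $\|v\|_4\le\delta\|v\|_2$.

Then, for each factor below $1/\theta$, there is an $\ell$ for which approximating the norm of an explicitly given operator $L_2\to L_1(X_\ell)$ within that factor is NP-hard.

Let $\xi_1,\dots,\xi_\ell$ be independent and uniform on $\{\pm e_1,\dots,\pm e_k\}$. Take $X_\ell=L_1(\ell_\infty^k)$ over this probability space and $Jv=\sum_tv_t\xi_t$. The first condition holds because $\mathbb E\|Jv\|_2^2=\|v\|_2^2$ and $\|\xi_t\|_\infty=1$.

For the second, put $\lambda=\sqrt{k\log(2k)}$, and suppose $\|v\|_2=1$ and $\|v\|_4\le1/\lambda$. Since $|\lambda v_t|\le1$, each coordinate satisfies

$$\mathbb E\exp\big(\pm\lambda(Jv)_s\big)=\prod_t\Big(1+\frac{\cosh(\lambda v_t)-1}k\Big)\le\exp(\lambda^2/k).$$

Hence $\mathbb E\|Jv\|_\infty\le(\log(2k)+\lambda^2/k)/\lambda$. We may take $\theta=2\sqrt{\log(2k)/k}$.

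Up to a known scalar, the resulting operator norm has the form $\max_{\|v\|_2\le1}\sum_i\|F_iv\|_\infty$, where each matrix $F_i$ has $k$ rows. By duality, its square is $\omega(G)$ for $G_{ij}=F_iF_j^\top$. Thus $\omega$ is NP-hard to approximate within any factor below $k/(4\log(2k))$.

Finally, run a stability test with loss at most $L$ on the games that Lemma 4 assigns to $2^jG$. It accepts when $2^j\omega<4/L$ and rejects when $2^j\omega>4$. The value $\omega$ lies between the largest absolute entry of $G$ and the sum of its absolute entries. Polynomially many values of $j$ therefore determine $\omega$ within a factor $O(L)$. Taking $k=\lfloor n/3\rfloor$ completes the proof. □
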